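# Sharp Computational Limits of the Whittle Index for Restless Bandits with Limited Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how hard it is to compute the Whittle index of one arm whose hidden Markov chain is unaffected by the player and is observed with errors. Let rewards lie in $[0,1]$ and let $\beta$ be the discount factor. For fixed $\beta$, any error above $\max\{0,1-1/(2\beta)\}$ is attainable in randomized polynomial time. No smaller error is attainable within any computable time bound when $\beta>1/2$, even on arms that satisfy the partial conservation law (PCL). We then consider arms whose marginal work is at least a known number $a$. With $h=1/(1-\beta)$, we compute their index to error $\varepsilon$ in time $(2h/(a\varepsilon))^{O(h)}$ times a polynomial in the input length. The exponent has the optimal order under the randomized exponential time hypothesis. When $h$ and $1/a$ are polynomially bounded, approximation to a fixed constant error is PSPACE-complete.

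## 1 Introduction

The index theorem of Gittins (1979) reduces the classic multi-armed bandit to a separate calculation for each arm. Whittle (1988) carried this idea to restless bandits, for which exact optimization is PSPACE-hard (Papadimitriou and Tsitsiklis, 1999). His method rests on the premise that one arm is easy. For fully observed finite arms the premise is correct. The adaptive-greedy algorithm of Niño-Mora (2001) computes the index under PCL conditions, and Gast et al. (2023) compute it in subcubic time for indexable arms.

Under partial observation, the state of an arm is a belief, and infinitely many beliefs may be reachable. Liu and Zhao (2010) obtained a closed form for two hidden states and perfect sensing. Meshram et al. (2018) and Liu et al. (2024) studied two states with sensing errors. Liu (2021) and Liu and Jia (2026) gave approximate indices for many states when activation reveals the state. Liu and Jia (2023) introduced the general model, with any number of hidden states and any error matrix. They extended the PCL framework to it and applied the adaptive-greedy algorithm to a thinned set of beliefs reachable in $T$ steps. They proved no bound on the index error, and they listed the rigorous calculation of the index as an open problem.

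In this paper, we settle the complexity of that calculation. Theorem 1 identifies the exact error at which the problem passes from polynomial time to having no computable time bound. Every arm has a fully polynomial randomized approximation scheme when $\beta\le1/2$. When $\beta>1/2$, no computable choice of truncation depth and mesh can achieve small error on all PCL-indexable arms. Theorem 2 shows that a known lower bound on the marginal work restores computability with a time bound, and it determines the order of the exponent. It also shows that a single PCL-indexable arm is already PSPACE-hard.

The closest negative results concern partially observable Markov decision processes in which actions control the hidden state (Papadimitriou and Tsitsiklis, 1987; Madani et al., 2003), and the selection of observations in graphical models (Krause and Guestrin, 2009). Here the player only decides whether to look, and the PCL condition must hold at every reachable belief and every subsidy. Our constructions borrow the hidden clause of Papadimitriou and Tsitsiklis (1987), the use of one secret label per truth value from Yao's garbled circuits, and the idea of feeding a random word to a probabilistic automaton, as in Kiefer (2018).

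On the positive side, indexability for $\beta<1/2$ is well known (see Akbarzadeh and Mahajan, 2022). Sparse sampling (Kearns et al., 2002) takes time quasi-polynomial in $1/\varepsilon$. The multilevel recursion of Beck et al. (2023) is polynomial for fixed $\beta$, but its branching number grows with $h$. We combine such a recursion with a smoothed maximum, as in Grill et al. (2019), and remove the bias by random truncation (Rhee and Glynn, 2015; Chopin et al., 2024). Using a Newton series with random nodes makes the branching number an absolute constant, which gives the optimal exponent.

**Table 1: Main Notations**

| Symbol | Meaning |
|---|---|
| $M$, $\ell$ | number of hidden states, input length |
| $\beta$, $h$ | discount factor, $1/(1-\beta)$ |
| $\Omega(\omega_0)$ | beliefs reachable from the initial belief $\omega_0$ |
| $\lambda$, $\mathcal P(\lambda)$ | subsidy, passive set |
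| $D_\omega(\lambda)$ | advantage of activation |
| $W(\omega)$ | Whittle index |
| $A_\omega^\Omega$, $a$ | marginal work, a lower bound on it |
| $e(\beta)$ | $\max\{0,1-1/(2\beta)\}$ |

## 2 Main Results

### 2.1 Model Formulation

An arm has $M$ hidden states and a transition matrix $P$ that applies under both actions. Activation in state $i$ earns expected reward $R_i\in[0,1]$ and produces feedback $j$ with probability $\rho_{ij}$. A passive epoch yields neither reward nor feedback. At belief $\omega$, the active reward is $R_\omega=\sum_i\omega_iR_i$. The next belief is $\omega P$ after a passive epoch, and after feedback $j$ it is given by
$$(\mathcal B_j\omega)_k=\frac{\sum_i\omega_i\rho_{ij}p_{ik}}{\sum_i\omega_i\rho_{ij}}.$$
This covers the feedback models of Liu and Jia (2023). All data, including $\beta$ and $\omega_0$, are rational and explicitly listed. Randomized algorithms must succeed with probability at least $2/3$.

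In our hard instances, the feedback is a function of the hidden state and the reward is a function of the feedback. The lower bounds therefore hold whether or not rewards are reported separately.

A subsidy $\lambda$ for passivity is equivalent to a charge $\lambda$ for activation, and we use the latter form. Let $R_\omega^\pi$ and $T_\omega^\pi$ be the expected discounted reward and active time, or *work*, of a policy $\pi$. Put
$$V_\omega(\lambda)=\sup_\pi\,(R_\omega^\pi-\lambda T_\omega^\pi),\qquad V^0_\omega=V_{\omega P},\qquad V^1_\omega=\mathbb E\,V_{\mathcal B_F\omega},$$
where $F$ is the feedback. We use two elementary facts.

**(F1)** These functions of $\lambda$ are convex, nonincreasing, nonnegative and $h$-Lipschitz, and they vanish for $\lambda\ge1$. Where $V_\omega$ is differentiable, its slope is $-T_\omega^\pi$ for every optimal $\pi$.

**(F2)** $V^1_\omega\ge V^0_\omega$, because feedback can be ignored.

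The gain from learning an isolated reward $Y$ before deciding whether to collect it is
$$I_Y(\lambda)=\mathbb E(Y-\lambda)^+-(\mathbb EY-\lambda)^+ .$$
If $Y$ takes two values $y_0<y_1$, then $I_Y$ vanishes outside $[y_0,y_1]$. Its slope is $\Pr(Y=y_0)$ on $(y_0,\mathbb EY)$ and $-\Pr(Y=y_1)$ on $(\mathbb EY,y_1)$.

### 2.2 Whittle Index and Partial Conservation Law

Define
$$D_\omega(\lambda)=R_\omega-\lambda+\beta\big(V^1_\omega(\lambda)-V^0_\omega(\lambda)\big),$$
$$\mathcal P(\lambda)=\{\omega\in\Omega(\omega_0):D_\omega(\lambda)\le0\},\qquad W(\omega)=\inf\{\lambda:D_\omega(\lambda)\le0\}.$$
The arm is *indexable* if $\mathcal P(\lambda)$ increases with $\lambda$. We keep the same definition of $W$ for other arms. By (F1) and (F2), $D_\omega$ is $h$-Lipschitz, positive for $\lambda<0$ and nonpositive at $1$. Hence $W(\omega)\in[0,1]$ and $D_\omega(W(\omega))=0$.

For $\Omega\subset\Omega(\omega_0)$, let $T^{\Omega^c}$ be the work of the policy that is passive exactly on $\Omega$. The *marginal work* is
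$$A_\omega^\Omega=1+\beta\big(\mathbb E\,T^{\Omega^c}_{\mathcal B_F\omega}-T^{\Omega^c}_{\omega P}\big).$$

**Definition 1 (PCL-indexability).** An arm has *margin* $a\in(0,1]$ if $A_\omega^{\mathcal P(\lambda)}\ge a$ for all $\lambda\in\mathbb R$ and $\omega\in\Omega(\omega_0)$. We call it *PCL-indexable* if it has a margin.

**Lemma 1.** An arm has margin $a$ if and only if, for every reachable $\omega$, $D_\omega$ has slope at most $-a$ almost everywhere.

*Proof.* The policy that is passive on $\mathcal P(\lambda)$ is optimal at $\lambda$. Thus $D_\omega'(\lambda)=-A_\omega^{\mathcal P(\lambda)}$ almost everywhere, which gives one direction.

Conversely, the slope bound implies $\mathcal P(\lambda)=\{W\le\lambda\}$. A sufficiently small increase of $\lambda$ does not change this set on the finitely many beliefs reachable within a given number of steps. Therefore $A_\omega^{\mathcal P(\lambda)}$ is right-continuous in $\lambda$, and the bound holds everywhere. ∎

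For such an arm, the passive sets form a chain with positive marginal work, and $W(\omega)$ is the ratio of marginal reward to marginal work along this chain. These are the PCL conditions of Liu and Jia (2023), with two differences. We require uniform positivity, which only strengthens the lower bounds. We also allow tied indices, and tied beliefs enter the chain together.

**Theorem 1 (Sharp limit of approximation).** Fix a rational $\beta\in(0,1)$.

(i) Given any arm and $\varepsilon\in(0,1)$, a randomized algorithm computes $W(\omega_0)$ within $e(\beta)+\varepsilon$ in time polynomial in $\ell$ and $1/\varepsilon$.

(ii) Let $\beta>1/2$ and $0\le c<e(\beta)$. No algorithm that always halts computes $W(\omega_0)$ within $c$ for all PCL-indexable arms. In particular, no algorithm does so within a computable time bound. For the class of all indexable arms, no algorithm does so even if it may diverge outside that class.

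The randomized exponential time hypothesis (rETH; cf. Impagliazzo and Paturi, 2001) states that, for some $c>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $O(e^{cn})$.

**Theorem 2 (Complexity with a known margin).** Suppose the input includes a margin $a$ of the arm.

(i) A randomized algorithm computes $W(\omega_0)$ within $\varepsilon$ in time $\operatorname{poly}(\ell)\,(2h/(a\varepsilon))^{O(h)}$, with absolute implied constants.

(ii) Under rETH, there is $c_0>0$ such that, for every fixed rational $\beta\in[0.9,1)$, no randomized algorithm computes $W(\omega_0)$ within $1/100$ in time $\operatorname{poly}(\ell)\,a^{-c_0h}$.

(iii) When $h$ and $1/a$ are polynomially bounded in $\ell$, computing $W(\omega_0)$ within $1/100$ is PSPACE-hard and can be done in polynomial space.

The rest of this section proves the lower bounds. Section 3 gives the algorithm.

### 2.3 Flat Intervals of the Advantage

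The constant $2e(\beta)$ bounds the length of any interval on which $D_\omega$ is constant.

**Lemma 2.** For every arm, every belief and $0\le\lambda<\lambda+x\le1$,
$$D_\omega(\lambda)-D_\omega(\lambda+x)\ge x\big(1-\beta h(1-x)\big).$$
The right side is at least $\varepsilon^2$ if $x\ge2e(\beta)+\varepsilon$.

*Proof.* Let $y=V^0_\omega(\lambda)-V^0_\omega(\lambda+x)\in[0,hx]$. Convexity, $V^1_\omega(1)=0$ and (F2) give
$$V^1_\omega(\lambda)-V^1_\omega(\lambda+x)\ge\frac{x}{1-\lambda}V^1_\omega(\lambda)\ge xV^0_\omega(\lambda)\ge xy.$$
So the difference of advantages is at least $x-\beta(1-x)y$, which proves the inequality. If $\beta\le1/2$, then $\beta h\le1$ and the bound is at least $x^2$. Otherwise it equals $\beta h\,x\,(x-2e(\beta))$, with $\beta h>1$. ∎

We now build an almost longest flat interval and let a Turing machine decide which way it tilts. We use the following result.

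**Fact A** (Condon and Lipton, 1989; see also Madani et al., 2003). Fix a rational $\nu\in(0,1/2)$. From a Turing machine one can compute a probabilistic finite automaton with rational probabilities and the following property. If the machine halts, some word is accepted with probability at least $1-\nu$. Otherwise every word is accepted with probability at most $\nu$.

*Proof of Theorem 1(ii).* Choose a positive rational $\nu\le1/(4h)$ and an integer $k$ with $\beta^k\le1/2$ and $\sigma:=\sum_{t=1}^k\beta^t>1$.

Given a machine, use Fact A to obtain automaton 1 for the event that it accepts and automaton 2 for the event that it rejects. Give them a common alphabet by adding letters that act as the identity. Let $\alpha_i(w)$ be the probability that automaton $i$ accepts $w$.

**The arm.** Draw independently $X_1,\dots,X_k\in\{\nu,1\}$ with $\Pr(X_t=1)=p$, and bits $u_1,u_2$ with $\Pr(u_1=1)=\nu$ and $\Pr(u_2=1)=1/2$. The parameters $p$ and $r_0$ are chosen below. The feedback always shows the kind of epoch and its reward.

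- Epoch $0$ has reward $r_0$ and shows $X_1,\dots,X_k,u_1,u_2$.
- Epoch $t\in\{1,\dots,k\}$ has reward $X_t$.
- Epoch $k+1$ shows a uniform $i\in\{1,2\}$. Subsequent epochs show independent uniform symbols from the alphabet enlarged by an end marker, until the marker occurs. The letters drive automaton $i$, whose state is hidden. Let $J\in\{0,1\}$ indicate acceptance. If $i=2$, the marker epoch also shows $J\oplus u_2$.
- The epoch after the marker is the *prize*. Its reward is $Ju_1$ if $i=1$ and $1-J$ if $i=2$. The chain is then absorbed.

Every epoch after $k$, other than the prize, has reward $1$. This is a finite hidden chain that does not depend on the actions.

Let $\mu(w)$ be the probability of the pair $(i,w)$ times the discount at its prize epoch. It does not depend on $i$, and $2\sum_w\mu(w)\le\beta^k$. The number $\kappa=\sum_w\mu(w)\alpha_2(w)$ is rational and is computable by solving a linear system. Set
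$$p=1-\frac{1-\kappa}{\sigma},\qquad r_0=(1-\kappa)\nu,\qquad m=\mathbb EX_1=\nu+p(1-\nu).$$
Then $0<p<1$ and $1-m=(1-\kappa)(1-\nu)/\sigma\ge1/(4h)\ge\nu$.

**Later beliefs.** In epochs $1,\dots,k$, the feedback is independent of the future, so $D_\omega=R_\omega-\lambda$.

Consider a belief after epoch $k$, with $\lambda<1$. An activation tells the player whether the next epoch is the prize. By (F2), he activates whenever he knows that the reward is $1$. After one activation he is therefore active forever, except possibly at the prize. His work is at least $h-\beta$, against at most $h-1$ after a passive start. Thus $D_\omega$ has slope at most $-(1-\beta)$. For $\lambda>1$ its slope is $-1$.

**The initial belief.** Write $D=D_{\omega_0}$. Outside $[0,1]$, we have $D=r_0-\lambda$. Inside it, the first observation affects only the decisions at $X_1,\dots,X_k$ and at the prize. Hence
$$D(\lambda)=r_0-\lambda+\sigma I_{X_1}(\lambda)+\sum_w\mu(w)\,(\psi_1+\psi_2),$$
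where, with $\alpha_i=\alpha_i(w)$,
$$\psi_1=\nu(\alpha_1-\lambda)^+-(\nu\alpha_1-\lambda)^+,$$
$$\psi_2=(1-\alpha_2)(1-\lambda)-(1-\alpha_2-\lambda)^+=\alpha_2\lambda-(\lambda-1+\alpha_2)^+.$$
Both $\psi_i$ are 1-Lipschitz, and $I_{X_1}$ has nonpositive slope outside $[\nu,m]$. So $D$ has slope at most $-1/2$ outside that interval. On $[\nu,m]$ we have $\sigma I_{X_1}=(1-\kappa)(\lambda-\nu)$. The linear terms cancel, leaving
$$D(\lambda)=\sum_w\mu(w)\Big[\nu\big(\alpha_1(w)-\lambda\big)^+-\big(\lambda-1+\alpha_2(w)\big)^+\Big].\tag{1}$$
There are three cases.

- If the machine accepts, the negative terms vanish and some $w^*$ has $\alpha_1(w^*)\ge1-\nu$. Then (1) is nonnegative with slope at most $-\nu\mu(w^*)$. The arm is PCL-indexable and $W(\omega_0)\ge m$.
- If it rejects, the positive terms vanish and some $w^*$ has $\alpha_2(w^*)\ge1-\nu$. Then (1) is nonpositive with slope at most $-\mu(w^*)$. The arm is PCL-indexable and $W(\omega_0)\le\nu$.
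- If it never halts, (1) vanishes. All advantages are nonincreasing, so the arm is indexable, and $W(\omega_0)\le\nu$.

As $k\to\infty$ and $\nu\to0$, the gap $m-\nu$ tends to $1-1/(\beta h)=2e(\beta)$, uniformly in the machine. Fix $k$ and $\nu$ so that it exceeds $2c$.

An always-halting algorithm with error $c$ on PCL-indexable arms would now separate accepting from rejecting machines. These two sets are recursively inseparable. Randomization does not help, since the coin outcomes can be enumerated. An algorithm with a computable time bound can be stopped at that bound, so it is excluded too. Finally, an algorithm for all indexable arms would decide whether a machine accepts. ∎

**Remark.** Adding a second arm with constant reward $(m+\nu)/2$ shows that the same obstruction applies to the relative order of two indices, even when they differ by almost $e(\beta)$. The advantage in (1) can be extremely small, so a wrong order costs little reward. The next construction has an inverse-polynomial advantage.

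### 2.4 Simulating a Game by Observations

A *clause game* has Boolean variables $y_1,x_1,\dots,y_n,x_n$, assigned in this order, and $m$ clauses of bounded width. Each $y_k$ is a public fair coin, and the player chooses each $x_k$. The value $v$ is the maximum expected fraction of satisfied clauses.

**Fact B** (Condon et al., 1997). Every language in PSPACE reduces in polynomial time to distinguishing $v\ge\theta+\gamma$ from $v\le\theta-\gamma$, given a clause game and $\theta$, for a constant $\gamma>0$.

This is their theorem $\mathrm{PSPACE}=\mathrm{RPCD}(\log n,1)$. For each coin string of the verifier and each rejecting pattern of queried bits, include the clause that excludes that pattern. Dummy variables enforce strict alternation.

**Proposition 1.** Given a clause game and rationals $\beta\in[0.9,1)$, $\theta\in[0,1]$ and $\gamma\in(0,1]$, one can construct in polynomial time an arm with $O(mn^3)$ hidden states and margin
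$$a=\frac{\gamma(1-\beta)^2\beta^{5(n+1)}}{2560\,(n+2)^3}.$$
Its index satisfies $W(\omega_0)\ge49/80$ if $v\ge\theta+\gamma$, and $W(\omega_0)\le47/80$ if $v\le\theta-\gamma$.

The player will assign $x_k$ by choosing which of two epochs to observe. The two choices need almost equal work. Random swaps and small random bonuses keep the work of later choices from outweighing the difference.

*Proof.* We use rewards in $[-24,16]$. The final map $r\mapsto(r+24)/40$ transforms the index in the same way and preserves margins. For $0\le k\le n+1$, put
$$\Delta=\frac1{4(n+2)},\qquad s_k=1+4k\Delta,\qquad d_k=\beta^{5k},\qquad d=d_{n+1},$$
$$\delta=\frac{(1-\beta)^2\Delta d}{5},\qquad\eta=\frac{\gamma\delta\Delta^2}{4}=2a,\qquad\eta_k=\frac{\eta}{d_k}.$$
Note that $s_k+\Delta<2$, $\eta_k<\min\{1-\beta,\Delta/4\}$ and $(n+2)\eta\le(1-\beta)^2d$.

**Step 1: rewards.** Time consists of frames $0,\dots,n+1$, followed by an absorbing state with reward $0$. Each frame has five epochs. To *read* an epoch is to activate the arm in it. Feedback always includes the time and the current reward.

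| Epoch of frame $k$ | Reward | Further feedback |
|---|---|---|
| $\mathsf A$ | $-s_k+\xi_k/d_k$ | $Z_k$ and a message |
| $\mathsf B$ | $-(2-\beta-\eta_k)s_k/\beta$ | $X_k$, $Z_k$ and a message |
| $\mathsf X$ | $X_k$ | none |
| $\mathsf Z$ | $Z_k$ | none |
| $\mathsf H$ | $16$ | a message |

Here $Z_k$ is uniform on $\{-24,16\}$. The variable $X_k$ equals $s_k$ with probability $(1-\beta-\eta_k)/\beta^2$ and equals $-4$ otherwise, so $\mathbb EX_k<-3$. These variables are independent of each other and of everything below.

**Step 2: messages.** Draw independently and uniformly:

- a clause $C$ and the coins $y_k$;
- signs $u,z$ and labels $b_{k,0},b_{k,1}$ in $\{\pm1\}$;
- swap bits $f_k\in\{0,1\}$;
- bonuses $\tau_k\in\{5\eta i:\ i\in\mathbb Z,\ |i|\le n+1\}$.

Set $\xi_0=-\delta\theta/2$, $\xi_k=\tau_k$ for $1\le k\le n$, and $\xi_{n+1}=\tau_{n+1}+\delta z$. The nonempty messages are as follows.

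- In frame $0$, epoch $\mathsf A$ shows $u$.
- For $1\le k\le n$, epoch $\mathsf H$ of frame $k-1$ shows $(y_k,f_k,\tau_k)$. In frame $k$, epoch $\mathsf A$ shows $b_{k,f_k}$ and epoch $\mathsf B$ shows $b_{k,1-f_k}$.
- Epoch $\mathsf H$ of frame $n$ shows $\tau_{n+1}$, the clause $C$, and the product $zub_{k,x}$ for every literal "$x_k=x$" of $C$. It also shows $zu$ if the coins satisfy $C$.

Variables can be drawn when first needed. The hidden state stores the time, $C$, two consecutive bonuses and boundedly many bits, including the labels that occur in $C$. This gives $O(mn^3)$ states. Also,
$$\sum_k|\tau_k|+(n+2)\eta\le5(n+2)^2\eta=\frac{5\gamma\delta}{64},\qquad\sum_k|\xi_k|\le2\delta.\tag{2}$$

**Step 3: the reduced payoff.** Epochs $\mathsf X$ and $\mathsf Z$ reveal nothing about the future. They are played myopically, and their advantages have slope $-1$, as does that of the absorbing state. Whether $X_k$ or $Z_k$ is learned in advance is independent of its value. Up to a term that does not depend on the policy, the payoff is therefore the expectation of
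$$\sum_k\Big\{d_k\big[\mathbf 1_{\mathsf A}\,g_{\mathsf A}+\mathbf 1_{\mathsf B}\,g_{\mathsf B}+\mathbf 1_{\mathsf A\text{ or }\mathsf B}\,\varphi+\mathbf 1_{\mathsf H}\,\beta^4(16-\lambda)\big]+\mathbf 1_{\mathsf A}\,\xi_k\Big\}.\tag{3}$$
The indicators record what is read in frame $k$, and
$$g_{\mathsf A}=-s_k-\lambda,\qquad g_{\mathsf B}=-(2-\beta-\eta_k)s_k-\beta\lambda+\beta^2I_{X_k},\qquad\varphi=\beta^3I_{Z_k}.$$
Substitution gives
$$g_{\mathsf B}=-s_k-(1-\eta_k)\lambda\ \text{ on }[-3,s_k],\qquad g_{\mathsf B}'=-\beta\ \text{ on }(s_k,\infty).\tag{4}$$
The function $I_{X_k}$ increases only within $(-4,-3)$, and $I_{Z_k}$ only on $(-24,-4)$. Thus $g_{\mathsf B}$ and $g_{\mathsf B}+\varphi$ have slope at most $-\beta(1-\beta)$ everywhere. In particular, $g_{\mathsf B}+\varphi\ge-4+7\beta^3>1$ for $\lambda\le2$.

**Step 4: forced decisions.** After every history, an optimal policy obeys the following rules in frame $k$.

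(a) If $\lambda\le2$, it reads $\mathsf H$, and it reads $\mathsf B$ if $\mathsf A$ was not read.

(b) If $\lambda\ge-s_k+\Delta$, it does not read $\mathsf B$ after reading $\mathsf A$.

(c) If $\lambda\le-s_k-\Delta$, it reads both $\mathsf A$ and $\mathsf B$.

(d) If $\lambda\ge s_k+\Delta$, it does not read $\mathsf A$.

To see this, first delete the $\xi_k$ from (3), so that the frames decouple. In units of $d_k$, the advantage at $\mathsf B$ is $g_{\mathsf B}$ if $\mathsf A$ was read, and $g_{\mathsf B}+\varphi$ otherwise. The advantage at $\mathsf A$ is
$$g_{\mathsf A}+\varphi+g_{\mathsf B}^+-(g_{\mathsf B}+\varphi)^+.\tag{5}$$
The advantages in (a) exceed $1$. By (4), $g_{\mathsf B}\le-\Delta$ in (b). In (c), $g_{\mathsf B}\ge\Delta/2$ and (5) equals $g_{\mathsf A}\ge\Delta$. In (d), (5) is at most $g_{\mathsf A}-g_{\mathsf B}\le-(1-\beta)\Delta$.

Each decision is thus strict by at least $(1-\beta)\Delta d>4\delta$ when discounted to time $0$. By (2), restoring the $\xi_k$ changes an advantage by at most $4\delta$. This proves the rules.

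Call frame $k$ *open* if $|\lambda|<s_k-\Delta$, *closed* if $|\lambda|>s_k+\Delta$, and *critical* otherwise. The closed frames come first, followed by at most one critical frame and then the open frames. In an open frame exactly one of $\mathsf A,\mathsf B$ is read. Choosing $\mathsf A$ there changes (3) by $\xi_k-\eta\lambda$.

**Step 5: the index.** For $|\lambda|\le1/2$, all frames are open. Interpret reading $b_{k,x}$ as choosing $x_k=x$. The labels read are fair signs independent of $C$ and the coins. Every policy that follows the rules therefore induces a randomized strategy in the game, and every strategy can be implemented.

If the player has read $u$ and the assignment satisfies $C$, he learns $z$ before the last frame. Otherwise $z$ remains uniform, because it is masked by $u$ or by unread labels. Knowing $z$ lets him gain $\delta/2$ in expectation from the term $\delta z$.

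Ignoring the terms $\tau_k$ and $\eta\lambda$, reading $\mathsf A$ in frame $0$ is thus better than reading $\mathsf B$ by exactly $\delta(v-\theta)/2$. By (2),
$$\big|D_{\omega_0}(\lambda)-\delta(v-\theta)/2\big|\le10\gamma\delta/64\qquad(|\lambda|\le1/2).$$
Step 6 shows that $D_{\omega_0}$ is decreasing. Hence the index is at least $1/2$ in the first case of the proposition and at most $-1/2$ in the second. Rescaling gives $49/80$ and $47/80$.

**Step 6: the margin.** By Lemma 1, it suffices to bound slopes at $\mathsf A$, $\mathsf B$ and $\mathsf H$. Problem (3) has finitely many deterministic policies, each with a piecewise linear payoff. Outside a finite set of $\lambda$, the slope of an optimal value is that of any optimal policy. We call its negative the work, and discount it to time $0$. Undoing this discount only increases a positive margin.

Suppose first that $|\lambda|\ge2$. Rules (c) and (d) fix all later decisions at $\mathsf A$, so messages have no value. The advantages are those of the decoupled problem, up to constants. At $\mathsf B$ and $\mathsf H$, their slopes are at most $-\beta(1-\beta)$ in units of $d_k$. At $\mathsf A$, expression (5) has slope $-1$ for $\lambda\le-2$, and at most $-(1-\beta)$ for $\lambda\ge2$. These bounds suffice.

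Now let $|\lambda|<2$. Compare activation and passivity at a belief in frame $j$, each followed by optimal play. By (a), the work of a later frame $k$ is a constant plus
$$d_k(\mathbf 1_{\mathsf A}+c_k\mathbf 1_{\mathsf B}),\qquad c_k=\begin{cases}1-\eta_k,&\lambda<s_k,\\ \beta,&\lambda>s_k.\end{cases}$$
Between the two continuations, this work does not change if the frame is closed, and changes by at most $\eta$ if it is open. For a critical frame it changes by at most $d_k$ when $\lambda<0$, and by at most $(1-\beta)d_k$ when $\lambda>0$.

*Case 1: the epoch is $\mathsf B$, $\mathsf H$, or $\mathsf A$ in a closed frame.* Activation raises the work of frame $j$ by at least $\beta^4d_j$ when $\lambda<0$, and by at least $(1-\beta)d_j$ when $\lambda>0$. Later frames have $d_k\le\beta^5d_j$, and at most one is critical. The total increase is therefore at least
$$(1-\beta)^2d-(n+1)\eta\ge\eta.$$

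*Case 2: the epoch is $\mathsf A$ in a frame that is not closed.* Passivity is followed by reading $\mathsf B$. So activation raises the work of frame $j$ by at least $d_j(1-c_j)\ge\eta$. All later frames are open. We claim that, in either continuation and for every $k>j$,
$$\Big|\Pr(\mathsf A\text{ is read in frame }k)-\frac12\Big|\le\frac1{2(2n+3)}.\tag{6}$$

The advantage at that epoch has the form $\tau_k+S-\eta\lambda$, where $S$ is symmetric and independent of $\tau_k$:

- For $k\le n$, let $U_x$ be the expected optimal continuation value from reading $b_{k,x}$. It depends on the preceding history and on $y_k$, but not on the fresh pair $(f_k,\tau_k)$. Then $S=U_{f_k}-U_{1-f_k}$.
- For $k=n+1$, we have $S=\delta\,\mathbb E[z\mid\text{history}]$. Replacing the fresh sign $z$ by $-z$ negates every displayed product, and hence negates $S$.

Thus $\tau_k+S$ is symmetric. It lies in $[-2\eta,2\eta]$ with probability at most $1/(2n+3)$, since the values of $\tau_k$ are $5\eta$ apart. Outside that interval, its sign determines the action. This proves (6).

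The later frames therefore reduce the work difference by at most $(n+1)\eta/(2n+3)<\eta/2$. The margin is at least $\eta/2=a$. ∎

*Proof of Theorem 2(ii) and (iii).* For (ii), regard a 3-CNF formula with $n$ variables and $m=O(n^3)$ clauses as a game that ignores its coins. Take $\gamma=1/(2m)$ and $\theta=1-\gamma$. By Proposition 1, an estimate within $1/100$ decides satisfiability. Since $h\ln(1/\beta)\le1/\beta<1.2$, for fixed $\beta$ we have
$$a^{-c_0h}\le e^{6c_0n}\operatorname{poly}(n).$$
A sufficiently small $c_0$, independent of $\beta$, would contradict rETH.

For (iii), apply Proposition 1 to Fact B with $\beta=1-1/(n+10)$. Then $\beta^{5(n+1)}\ge e^{-5}$, so $h$ and $1/a$ are polynomial.

For the upper bound, truncation at depth $O(h\log(2h/a))$ determines $D_{\omega_0}(\lambda)$ within $a/1000$. Depth-first evaluation of the truncated tree uses polynomial space. The first point of a grid of mesh $1/1000$ at which the estimate is at most $a/1000$ lies within $1/100$ of the index. ∎

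## 3 Computing the Index without an Approximate State Space

### 3.1 Unbiased Smoothing

The maximum of two noisy estimates is biased, and this bias accumulates along the Bellman recursion. We replace the maximum by
$$\operatorname{smax}_t(x,y)=\tfrac12(x+y)+\tfrac12g_t(x-y),\qquad g_t(x)=\sqrt{x^2+t^2}.$$
This function is 1-Lipschitz in $(x,y)$ for the supremum norm and $\tfrac12$-Lipschitz in $t$. It equals the maximum at $t=0$. Below, $g_t[\cdot]$ denotes divided differences, with repeated nodes allowed.

**Lemma 3.** Let $Y$ have mean $\mu$ and standard deviation $\sigma\le t/4$. Let $C_0,C_1,\dots$ and $Y_0,Y_1,\dots$ be independent copies of $Y$. Independently, let $K$ satisfy $\Pr(K\ge k)=2^{-k}$ for $k\ge0$. Then
$$\hat g=\sum_{k=0}^K2^k\,g_t[C_0,\dots,C_k]\prod_{i<k}(Y_i-C_i)$$
has mean $g_t(\mu)$ and standard deviation at most $9\sigma$. It uses three copies of $Y$ in expectation.

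*Proof.* For real $x$, put $r=\sqrt{x^2+t^2}\ge t$. The function $g_t$ is analytic on $|\zeta-x|<r$, where $|g_t(\zeta)|^2=|\zeta-it||\zeta+it|\le4r^2$. Cauchy's estimate gives
$$|g_t^{(k)}(x)|/k!\le2t^{1-k}\qquad(k\ge1).$$
The same bound holds for every divided difference of order $k$ at real nodes. Newton's formula reads
$$g_t(\mu)=\sum_{k<N}g_t[C_0,\dots,C_k]\prod_{i<k}(\mu-C_i)+g_t[C_0,\dots,C_{N-1},\mu]\prod_{i<N}(\mu-C_i).$$
The remainder has $L^1$ norm at most $2t(\sigma/t)^N$, which tends to zero.

The $k$th term of $\hat g$, including the indicator of $K\ge k$, has the same mean as the $k$th Newton term. For $k\ge1$, its $L^2$ norm is at most
$$2^{k/2}\cdot2t^{1-k}(\sqrt2\,\sigma)^k=2t(2\sigma/t)^k.$$
These bounds sum to at most $8\sigma$, so we may take expectations term by term. Finally, $\|g_t(C_0)-g_t(\mu)\|_2\le\sigma$ and $\mathbb E(2K+1)=3$. ∎

### 3.2 Sampling Algorithm for the Whittle Index

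Fix $\lambda\in[0,1]$. Put $\bar\beta=(1+\beta)/2$ and $t_d=2\bar\beta^{\,d-1}$. Starting from $U_0=0$, define
$$Q_d(\omega,u)=u(R_\omega-\lambda)+\beta\,\mathbb E\,U_{d-1}(\omega'),\qquad U_d(\omega)=\operatorname{smax}_{t_d}\big(Q_d(\omega,0),Q_d(\omega,1)\big),$$
where $\omega'$ is the next belief under action $u\in\{0,1\}$. Then
$$\|U_d-U_{d-1}\|_\infty\le t_d.\tag{7}$$
Indeed, $\|U_1\|_\infty\le2$, and the induction step is $\beta t_{d-1}+(t_{d-1}-t_d)/2\le t_d$. The limit of $U_d$ satisfies the Bellman equation, so it equals $V$. Summing (7) gives $\|U_{d-1}-V\|_\infty\le2ht_d$, and hence
$$|Q_d(\omega,1)-Q_d(\omega,0)-D_\omega(\lambda)|\le4ht_d.\tag{8}$$

**Algorithm 1: Sampling $\hat U_d(\omega)$** (every call uses fresh randomness)

1. If $d=0$, return $0$.
2. Define a sample $\hat Q_d(\omega,u)$ to be $u(R_\omega-\lambda)+\beta\sum_{l=1}^{d-1}G_l$. Here $G_l$ averages $1200\cdot8^{d-l}$ independent copies of $\hat U_l(\omega')-\hat U_{l-1}(\omega')$, with $\omega'$ drawn anew under action $u$ for each copy.
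3. Form $\hat g$ by Lemma 3, using $t=t_d$ and $Y=\hat Q_d(\omega,1)-\hat Q_d(\omega,0)$.
4. Compute $\tfrac12\big(\hat Q_d(\omega,0)+\hat Q_d(\omega,1)+\hat g\big)$. Round it at random, without bias, to an adjacent multiple of $t_d$, and return the result.

**Lemma 4.** The estimates $\hat U_d$ and $\hat Q_d$ are unbiased, with variances at most $t_d^2$ and $t_d^2/200$. The expected number of recursive calls is at most $10^{6d}$.

*Proof.* We use induction on $d$. The sum in step 2 telescopes in expectation. By (7) and $t_{l-1}\le2t_l$, each difference in $G_l$ has second moment at most $6t_l^2\le6\cdot4^{d-l}t_d^2$. Therefore
$$\operatorname{Var}\hat Q_d\le\sum_{j\ge1}\frac{6\cdot4^jt_d^2}{1200\cdot8^j}=\frac{t_d^2}{200}.$$
Lemma 3 applies with $\sigma\le t_d/10$. Before rounding, the output is unbiased with standard deviation at most $(1+9)t_d/20=t_d/2$. Rounding adds variance at most $t_d^2/4$.

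A call uses eight samples of $\hat Q_d$ in expectation. The expected number $N_d$ of calls thus satisfies
$$N_d\le1+9600\sum_{l=1}^{d-1}8^{d-l}(N_l+N_{l-1}),$$
which gives $N_d\le10^{6d}$ by induction. ∎

The expected bit cost per call is polynomial in $\ell$, $d$ and the length of $\lambda$. Beliefs are rational with polynomial length, returned values are multiples of $t_d$ with bounded variance, and $K$ has geometric tails. The square roots need no exact representation. Step 4 returns $t_d\lfloor x/t_d+\Theta\rfloor$, where $x$ is the unrounded value and $\Theta$ is uniform on $[0,1]$. Computing $x/t_d$ and $\Theta$ to $b$ bits determines this number except with probability $O(2^{-b})$, so precision can be increased as needed.

**Algorithm 2: Approximate Whittle Index with tolerance $\zeta$**

1. Take the least $d\ge1$ with $10ht_d\le\zeta$.
2. On a grid in $[0,1]$ of mesh at most $\zeta/(2h)$, take at each point the median of $O(\log(2h/\zeta))$ samples of $\hat Q_d(\omega_0,1)-\hat Q_d(\omega_0,0)$.
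3. Extend these medians to a step function $\hat D$, using the nearest grid point.
4. Return the midpoint of the smallest interval containing $\mathcal Z=\{\lambda\in[0,1]:|\hat D(\lambda)|\le\zeta\}$, or $0$ if $\mathcal Z$ is empty.

*Proof of Theorems 1(i) and 2(i).* By (8), Lemma 4 and Chebyshev's inequality, each sample is within $5ht_d\le\zeta/2$ of the true advantage with probability at least $0.99$. Taking medians and using the Lipschitz bound gives $\|\hat D-D_{\omega_0}\|_\infty\le\zeta$ on $[0,1]$ with probability at least $0.9$.

On this event, $W(\omega_0)\in\mathcal Z$, and the values of $D_{\omega_0}$ on $\mathcal Z$ differ by at most $4\zeta$.

- For Theorem 1(i), take $\zeta=\varepsilon^2/5$. By Lemma 2, $\mathcal Z$ has diameter at most $2e(\beta)+\varepsilon$.
- For Theorem 2(i), take $\zeta=a\varepsilon/5$. By Lemma 1, $\mathcal Z$ has diameter less than $\varepsilon$.

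The midpoint has the required accuracy in both cases. Since $d=O(h\log(2h/\zeta))$, the expected time is at most $\operatorname{poly}(\ell)(2h/\zeta)^{O(h)}$. Stopping at ten times this bound leaves success probability at least $0.8$. ∎

**Remark.** Theorem 2(i) uses the margin only at the queried belief. Algorithm 1 needs only a simulator, so it applies to any discounted two-action decision process with bounded rewards.

## 4 Conclusion and Future Work

For restless bandits with general observations, PCL-indexability guarantees that the Whittle index exists but gives no computable bound on the effort needed to find it. The threshold for the achievable error is exactly $\max\{0,1-1/(2\beta)\}$. A known lower bound on the marginal work gives an algorithm that is polynomial in the belief dimension, and its exponent has the optimal order $1/(1-\beta)$ under rETH.

Three questions remain. We do not know whether the algorithm can be derandomized. Our hard instances use small margins, and the dependence on $h$ for arms with a constant margin is open. It would also be useful to identify error matrices for which a margin can be certified in polynomial time.
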